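# A Single Induction Proves the Oracle Inequality for the Sparse Additive Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the oracle inequality of Zhao and Liu (2012) for the sparse additive machine (SAM). It bounds the excess hinge risk by $O_P(\eta+s\sqrt{p\log d/n})$, where $\eta$ is the approximation error. The empirical process is controlled by one induction on the sample size, whose step takes three lines. The proof needs no covering numbers, chaining, ghost sample or Rademacher averages, and it invokes no contraction or concentration theorem. The resulting bound holds for every sample size, with explicit constants and without the assumption $p\log d=o(n)$.

## 1 Introduction

The SAM is a support vector machine whose discriminant function is a sum of $d$ univariate components. Each component is expanded in $p$ basis functions, and the Euclidean norms of the $d$ coefficient vectors may sum to at most $s$. The main statistical result of Zhao and Liu (2012), their Theorem 5.1, says that the estimation error has order $s\sqrt{p\log d/n}$. Their proof sketch combines symmetrization, chaining and an entropy bound for convex hulls.

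In this paper, we prove that theorem by elementary convexity. The hinge loss is the maximum of zero and an affine function, and this maximum commutes with maximization over the parameter. One centered loss can therefore be exchanged for a linear term. By allowing an arbitrary linear term in the induction hypothesis, we dispose of the observations one at a time.

Earlier work already offers a way around chaining. The shortest route we know has three stages:

1. Symmetrize with a ghost sample and random signs (Bartlett and Mendelson, 2002).
2. Remove the loss by the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), which has a short inductive proof due to Meir and Zhang (2003).
3. Bound the Rademacher average of the linear class, by a second induction (Kakade et al., 2008) or by expanding high moments (Cortes et al., 2009).

Wegkamp and Yuan (2011) give a Rademacher analysis of this kind for $L_1$-penalized hinge losses.

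Our argument descends from this route. Section 4.1 is a one-observation counterpart of stages 1 and 2, and treating one observation at a time is the idea behind the proofs of contraction. The use of a smooth potential follows Kakade et al. (2008). Our potential combines the usual log-sum-exp smoothing (see Nesterov, 2005) with the hyperbolic cosine of a norm (Pinelis, 1994).

There are two simplifications: (1) the form of the hinge reduces contraction to a comparison of two numbers; (2) the three passes over the sample become a single pass, with no auxiliary random process. We also locate the intercept more precisely than Zhao and Liu do, so that the proof covers $s\to0$.

Sections 2 and 3 fix the notation and the estimator. Section 4 contains the induction, and Section 5 deduces the theorem.

## 2 Notations and Assumptions

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in[0,1]^d\times\{-1,+1\}$. We take $d\ge2$, so that $\log d>0$. With $L(y,t)=(1-yt)_+$, write

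$$R(f)=\mathbb EL(Y,f(X)),\qquad R_n(f)=\frac1n\sum_{i=1}^nL(y_i,f(x_i)),\qquad \mu=\mathbb EY,\qquad \bar y=\frac1n\sum_{i=1}^ny_i .$$

Let $\psi_j=(\psi_{j1},\dots,\psi_{jp})^T$ collect the first $p$ basis functions for the $j$-th variable. Our only assumption on the basis is the uniform bound $|\psi_{jk}|\le\kappa$, where $\kappa>0$ is a constant.

For vectors in $\mathbb R\times(\mathbb R^p)^d$, with blocks indexed by $j=0,\dots,d$, define

$$B=\Big\{w:\sum_{j=0}^d\|w_j\|_2\le1\Big\},\qquad \|v\|_*=\max_{0\le j\le d}\|v_j\|_2 .$$

For a continuous function $h$ on $B$, let $M(h)=\max_{w\in B}h(w)$. The functional $M$ is convex and monotone. We identify a vector $v$ with the function $w\mapsto v^Tw$, so that $M(v)=\|v\|_*$.

## 3 Sparse Additive Machine

For $s>0$, the SAM estimator $\widehat f$ minimizes $R_n$ over

$$\mathcal F(d,p,s)=\Big\{f(x)=b+\sum_{j=1}^d\beta_j^T\psi_j(x_j):\ b\in\mathbb R,\ \sum_{j=1}^d\|\beta_j\|_2\le s\Big\}.$$

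This is program (2) of Zhao and Liu (2012). Put $r=\kappa s\sqrt p$. By the Cauchy–Schwarz inequality, $|f-b|\le r$ throughout the class.

If $b>1+r$, lowering $b$ to $1+r$ keeps the loss zero at positive labels and strictly reduces it at negative labels. The case $b<-1-r$ is symmetric. By compactness, $R$ and $R_n$ therefore have minimizers with $|b|\le1+r$. If both labels occur in the sample, every minimizer of $R_n$ satisfies this bound. Otherwise we take one that does, as the original proof does implicitly (see Remark 5.3).

Heavily regularized support vector machines are known to favor the majority label (Keerthi and Lin, 2003). We use a simple inequality to this effect. For $\tau=\pm1$, let $\mathcal F_\tau$ be the part of $\mathcal F(d,p,s)$ with $|b-\tau|\le r$. Given $f\in\mathcal F(d,p,s)$ with $|b|\le1+r$, set

$$\delta=(1-r-\tau b)_+\in[0,2],\qquad f^\tau=f+\tau\delta\in\mathcal F_\tau .$$

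Then, for all $x$ and $y$,

$$L(y,f^\tau(x))\le L(y,f(x))-\delta\tau y. \tag{1}$$

Indeed, if $\delta>0$ then $\tau f^\tau\le1$. So the loss at $y=\tau$ falls by exactly $\delta$, while the loss at $y=-\tau$ rises by at most $\delta$.

## 4 The Induction

The inductive step has two parts. The first exchanges a centered hinge loss for a linear term. The second absorbs that term into a smooth upper bound for $\|\cdot\|_*$.

### 4.1 Linearize the Hinge Loss

Let $A(w)=a+Z^Tw$ be a random affine function with bounded coefficients, and let $U=\max(A,0)$. For every fixed continuous $h$,

$$\mathbb EM(h+\mathbb EU-U)\le\tfrac12\,\mathbb E\big[M(h+2Z)+M(h-2Z)\big]. \tag{2}$$

To see this, note that $h+\mathbb EU-U$ is the midpoint of $\mathbb E(h+2U)$ and $h-2U$. By convexity, the left side of (2) is at most $\frac12\mathbb E[M(h+2U)+M(h-2U)]$.

Now $M(h+2U)$ equals *one of* $M(h+2A)$ and $M(h)$, while $M(h-2U)$ is at most *each of* $M(h-2A)$ and $M(h)$. Hence

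$$M(h+2U)+M(h-2U)\le\max\big\{M(h+2A)+M(h-2A),\ 2M(h)\big\}.$$

By convexity, the maximum equals its first entry. In that entry the constants $\pm2a$ cancel, which gives (2).

### 4.2 Smooth the Dual Norm

For $\lambda>0$, define

$$\Phi(v)=\frac1\lambda\log\sum_{j=0}^d2\cosh(\lambda\|v_j\|_2)\ \ge\ \|v\|_* .$$

Any two Euclidean vectors $u,u'$ satisfy

$$\cosh\|u+u'\|_2+\cosh\|u-u'\|_2\le2\cosh\|u\|_2\,\cosh\|u'\|_2 .$$

Indeed, $\cosh\sqrt t=\sum_kt^k/(2k)!$ is convex for $t\ge0$. For fixed norms of $u$ and $u'$, the left side is thus an even convex function of $u^Tu'$. It is largest for parallel vectors, where equality holds.

Apply this to each block, and use $\cosh t\le e^{t^2/2}$ and the concavity of the logarithm. We get

$$\tfrac12\big[\Phi(v+z)+\Phi(v-z)\big]\le\Phi(v)+\tfrac\lambda2\|z\|_*^2 . \tag{3}$$

### 4.3 Deviation Analysis

**Lemma 4.1** *Let $(a_i,Z_i)$, $i=1,\dots,n$, be independent bounded pairs with $\|Z_i\|_*\le\rho$, and let $U_i(w)=(a_i+Z_i^Tw)_+$. Then*

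$$\mathbb E\max_{w\in B}\sum_{i=1}^n\big(\mathbb EU_i(w)-U_i(w)\big)\le\rho\sqrt{8n\log(2d+2)} .$$

**Proof** Let $S_k=\sum_{i\le k}(\mathbb EU_i-U_i)$. We show by induction that

$$\mathbb EM(S_k+v)\le\Phi(v)+2k\lambda\rho^2\qquad\text{for every fixed vector }v .$$

For $k=0$ this says $\|v\|_*\le\Phi(v)$. For $k\ge1$, the pair $(a_k,Z_k)$ is independent of $S_{k-1}$. Apply (2) conditionally on $S_{k-1}$, then the induction hypothesis conditionally on $Z_k$, and then (3):

$$\begin{aligned}
\mathbb EM(S_k+v)&\le\tfrac12\,\mathbb E\big[M(S_{k-1}+v+2Z_k)+M(S_{k-1}+v-2Z_k)\big]\\
&\le\tfrac12\,\mathbb E\big[\Phi(v+2Z_k)+\Phi(v-2Z_k)\big]+2(k-1)\lambda\rho^2\\
&\le\Phi(v)+2k\lambda\rho^2 .
\end{aligned}$$

At $k=n$ and $v=0$, the bound is $\lambda^{-1}\log(2d+2)+2n\lambda\rho^2$. Minimizing over $\lambda$ proves the lemma. ∎

## 5 Theoretical Properties

Let $\mathcal F(d,p)=\bigcup_s\mathcal F(d,p,s)$. In the notation of Zhao and Liu (2012), the excess risk and the approximation error are

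$$\mathrm{Risk}\big(f,f^{(d,p)}\big)=R(f)-\inf_{\mathcal F(d,p)}R,\qquad \eta=\inf_{f\in\mathcal F(d,p,s)}\mathrm{Risk}\big(f,f^{(d,p)}\big).$$

The parameters $d$, $p$, $s$ and the distribution of $(X,Y)$ may all depend on $n$.

**Theorem 5.1** *Let $\Delta=2|\mu|\,\mathbf 1\{\mu\bar y\le0\}$. For every $n$ there is a random variable $W\ge0$ such that*

$$0\le\mathrm{Risk}\big(\widehat f,f^{(d,p)}\big)\le\eta+W+\Delta,\qquad \mathbb EW\le20\,\kappa s\sqrt{\frac{p\log d}{n}} . \tag{4}$$

*Consequently,*

$$\mathrm{Risk}\big(\widehat f,f^{(d,p)}\big)=O_P\Big(\eta+s\sqrt{\frac{p\log d}{n}}\Big) \tag{5}$$

*whenever $s\sqrt{p\log d}$ is bounded away from zero. If the law of $Y$ does not depend on $n$, then (5) holds for all sequences $d$, $p$, $s$.*

The original setting, in which $d$, $p$ and $s$ grow with $n$, falls under the first case. In particular, $\eta=0$ and $p\asymp n^{1/5}$ give the rate $s\sqrt{\log d/n^{4/5}}$.

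**Proof** Let $f_0$ minimize $R$ over $\mathcal F(d,p,s)$, with intercept in $[-1-r,1+r]$. For $\tau=\pm1$, define

$$W_\tau=\max_{f\in\mathcal F_\tau}(R-R_n)(f)-(R-R_n)(f_0^\tau)\ \ge0,\qquad W=W_{+1}+W_{-1}.$$

For $f\in\mathcal F_\tau$ we have $L(y_i,f(x_i))=(a_i+Z_i^Tw)_+$, where

$$w=\frac12\Big(\frac{b-\tau}r,\frac{\beta_1}s,\dots,\frac{\beta_d}s\Big)\in B,\qquad a_i=1-\tau y_i,\qquad Z_i=-2y_i\big(r,s\psi_1(x_{i1}),\dots,s\psi_d(x_{id})\big).$$

Thus Lemma 4.1 applies with $\rho=2r$. Since $(R-R_n)(f_0^\tau)$ has mean zero and $2d+2\le d^3$,

$$\mathbb EW\le4r\sqrt{\frac{8\log(2d+2)}n}\le20\,r\sqrt{\frac{\log d}n}.$$

Next we choose $\tau$ with $\tau\bar y\ge0$ such that $\widehat f^{\,\tau}$ minimizes $R_n$ and $R(\widehat f)\le R(\widehat f^{\,\tau})$. Averaging (1) over the sample gives $R_n(\widehat f^{\,\tau})\le R_n(\widehat f)-\delta\tau\bar y$.

- If $\bar y\ne0$, take $\tau=\operatorname{sign}\bar y$. Minimality of $\widehat f$ forces $\delta=0$, so $\widehat f^{\,\tau}=\widehat f$.
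- If $\bar y=0$, both shifts minimize $R_n$, and $\widehat f$ lies on the segment between them. As $R$ is convex, one of them has risk at least $R(\widehat f)$.

For this $\tau$ we have $R_n(\widehat f^{\,\tau})\le R_n(f_0^\tau)$. Combining this with the expectation of (1) for $f_0$ gives

$$R(\widehat f)\le R(\widehat f^{\,\tau})\le R(f_0^\tau)+W_\tau\le R(f_0)+2(-\tau\mu)_++W .$$

If $\tau\mu<0$ then $\mu\bar y\le0$, so $2(-\tau\mu)_+\le\Delta$. This proves (4).

By Markov's inequality, $W=O_P(s\sqrt{p\log d/n})$. Also $\Delta\le2|\bar y-\mu|=O_P(n^{-1/2})$, which gives (5) in the first case. If $\mu$ is fixed, then $\mathbb P(\Delta\neq0)\to0$: this is trivial for $\mu=0$ and follows from the law of large numbers otherwise. This gives (5) in the second case. ∎

The following remarks concern the statement and are not used in the proof.

**Remark 5.2** We take all expansions to be truncated at $p$ and to include an intercept, as in the original estimator. Zhao and Liu display their comparison class with the constraint $\sqrt p\sum_j\|\beta_j\|_2\le s$, and their proof assumes $\kappa\le p^{-1/2}$. These variants all follow from (4). Shrinking only the comparison class can only increase $\eta$. Shrinking the estimator's class as well, or taking $\kappa\le p^{-1/2}$, removes the factor $\sqrt p$ from the bound on $\mathbb EW$ and leaves $\Delta$ unchanged.

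**Remark 5.3** When the law of $Y$ is fixed, (5) holds for every choice of minimizer. If $|\mu|<1$, samples with only one label have vanishing probability. If $|\mu|=1$, a minimizer with $|b|>1+r$ has zero risk. When the law varies, some convention is necessary. With $\mathbb P(Y=-1)=1/n$, all labels are positive with probability tending to $1/e$, and $R_n$ then has minimizers of arbitrarily large risk.

**Remark 5.4** Outside the two cases of the theorem, (5) can fail. Fix $d$ and $p$, let $s=1/n$, and let $Y$ be independent of $X$ with $\mu=n^{-1/2}$. The constant function $1$ minimizes $R$, so $\eta=0$. By the central limit theorem, $\mathbb P(\bar y<0)$ has a positive limit. On that event $\widehat f\in\mathcal F_{-1}$, so $|\widehat f+1|\le2r$ and the excess risk is at least $2\mu-2r\asymp n^{-1/2}$. The rate in (5) would be $n^{-3/2}$.

## 6 Conclusions

The oracle inequality for the SAM follows from a shift of the intercept and one induction built on the convexity inequalities (2) and (3). The argument gives a finite-sample bound and uses nothing about the basis beyond boundedness. We have not addressed the separate remark of Zhao and Liu on the optimality of the rate, or their analysis of the optimization algorithm.
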